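\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,a4wide,times}
\def\OPT{\mathrm{OPT}}
\def\ALG{\mathrm{ALG}}
\def\Cover{\mathrm{Cover}}
\def\E{\mathbb{E}}
\def\OSRC{\text{OnlSumRad}}
\def\BC{\text{Block-SumRad}}
\def\SC{\text{Stage-SumRad}}
\def\RC{\text{Rank-SumRad}}

\title{Online Sum-Radii Clustering in Random Order, in Batches, and with Few Random Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
Online Sum-Radii Clustering asks to cover $n$ demand points, as they arrive, by irrevocable balls, each of which costs a fixed amount plus its radius. Fotakis and Koutris proved that its deterministic competitive ratio is $\Theta(\log n)$. We strengthen this theorem in three ways.
First, we give a deterministic algorithm that is $O(\log n)$-competitive on every arrival order and $O(\log\log n)$-competitive on a random order. We prove a matching random-order lower bound of $\Omega(\log\log n)$, which holds also for randomized algorithms.
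Second, if the demands arrive in $T$ adversarial batches of arbitrary size, we show that the competitive ratio is $\Theta(\log^2 T)$ for deterministic and $\Theta(\log T)$ for randomized algorithms.
Third, in the original model, we show that $b$ random bits give a ratio of $O((b+1)(1+2^{-b}\log n))$, which is optimal within a factor of $O(b+1)$.
All upper bounds hold in every metric space, and all lower bounds hold in the Euclidean plane.
\end{abstract}

\section{Introduction}

An online clustering algorithm has to commit to its clusters before it has seen all of the data. In \emph{Online Sum-Radii Clustering} ($\OSRC$), a cluster is a ball in a metric space, and its price is an opening cost plus its radius. Each demand point must be covered when it arrives, and a ball cannot be changed once it has been opened. A typical application is the placement of base stations whose cost grows linearly with their range.

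The worst-case behavior of deterministic algorithms for this problem is known up to a constant factor. The matching lower bound relies on a strong adversary, who chooses the order of the demands, reveals them one at a time, and predicts every decision of the algorithm. In this work, we ask how much each of these three powers contributes to the competitive ratio.

\subsection{Previous Work}

Charikar and Panigrahy \cite{CP} gave a primal-dual $3$-approximation for the offline problem. Csirik et al.\ \cite{CEIL} studied the online problem on the line, with diameters in place of radii, and obtained constant competitive ratios.

The closest work to ours is that of Fotakis and Koutris \cite{FK}. Their main theorem is that the deterministic competitive ratio of $\OSRC$ is $\Theta(\log n)$, where the lower bound holds already in trees and in the plane. For randomized algorithms, they proved bounds of $\Omega(\log\log n)$ and $O(\log n)$, and they gave an $O(\log\log n)$-competitive fractional algorithm. Their randomized lower bound comes from Meyerson's Parking Permit problem \cite{Mey05}, for which Coester and Turoczy \cite{CT} recently found the deterministic ratio exactly and the randomized ratio up to an additive constant. All of these online results concern requests that arrive one at a time in adversarial order.

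\subsection{Contribution}

As a worst-case bound in terms of $n$ alone, $\Theta(\log n)$ cannot be improved. Each of our three results retains the $O(\log n)$ guarantee of \cite{FK} and gives a better one when the adversary loses one of its powers.

We first consider demands in random order. We give a \emph{deterministic} algorithm whose ratio is $O(\log n)$ on every order and $O(\log\log n)$ on average over the orders of any demand multiset (Theorem~\ref{thm:ro-ub}). No algorithm, even a randomized one, has a random-order ratio of $o(\log\log n)$ (Theorem~\ref{thm:ro-lb}). This also strengthens the randomized lower bound of \cite{FK}, which was proved for adversarial order.

We next consider demands that arrive in $T$ adversarial batches. The ratio is then bounded independently of $n$. It is $\Theta(\log^2 T)$ for deterministic algorithms and $\Theta(\log T)$ for randomized ones (Theorems~\ref{thm:rand-lb}, \ref{thm:det-lb} and~\ref{thm:batch}). A single deterministic algorithm achieves $O(\min\{\log n,\log^2 T\})$.

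Finally, in the original model, we give an algorithm that uses $b$ random bits in total and has ratio $O((b+1)(1+2^{-b}\log n))$. Every algorithm with $b$ bits has ratio $\Omega(1+2^{-b}\log n)$ (Theorem~\ref{thm:bits}). The case $b=0$ is the theorem of \cite{FK}. At the other end, $(1+o(1))\log_2\log_2 n$ bits are necessary and sufficient for a ratio of $O(\log\log n)$. The deterministic random-order algorithm reads its few bits off the arrival order.

\subsection{Other Related Work}

Online Facility Location has ratio $\Theta(\log n/\log\log n)$ in adversarial order \cite{Fot}, but a constant ratio in random order \cite{Mey01}. Theorem~\ref{thm:ro-lb} rules out a constant ratio for $\OSRC$. Random orders and batches have also been studied for Set Cover \cite{GKL}, and randomly ordered batches for Facility Location \cite{GLR}.

Several of our tools come from elsewhere. The distribution of Lemma~\ref{lem:quilt} adapts Carleson's counterexample in two-parameter harmonic analysis \cite{Car,BP}, in the recursive form given by Tao \cite{Tao}; we read one coordinate as space and the other as the adversary's coins. Repeating requests in order to impose an order on a random permutation is a known device (see \cite{GS} for a survey of the model). The dyadic blocks of Section~\ref{sec:batch} are those of Bentley and Saxe \cite{BS}, and tripling disjoint dense balls is the argument used in \cite{CP,FK}.

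The geometric thresholds of Section~\ref{sec:bits} are in the spirit of randomized ski rental \cite{KMMO} and of low-diameter decompositions \cite{LS}. Saving randomness by sampling a short list of seeds is standard (see e.g.\ \cite{Mik}), although our union bound is not taken over the inputs. Extracting bits from the rank of a sequence among its rearrangements goes back to Elias \cite{Eli}. Borodin et al.\ \cite{BKZ} used the arrival order to simulate online algorithms that need very few random bits.

\section{Notation, Problem Definition, and Preliminaries}

Let $(M,d)$ be a metric space, known to the algorithm. We scale the distances so that the opening cost is $1$. Thus, the \emph{cluster} $C(z,r)=\{x\in M: d(z,x)\le r\}$ costs $1+r$. We write $\OPT$ for the least cost of covering all demands, and $\ALG$ for the cost of the algorithm under discussion. Logarithms are to base $2$, $[k]=\{1,\dots,k\}$, and $d(u,\emptyset)=\infty$.

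\smallskip\noindent{\bf Arrival Models.}
As in \cite{FK}, the $n$ demands need not be distinct. In the \emph{original model}, they arrive one at a time in adversarial order, and each must be covered before the next one is revealed. In the \emph{batch model}, there are $T$ rounds. Each round reveals a finite, possibly empty, set of demands, which must be covered before the next round. In the \emph{random-order model}, the adversary fixes a multiset of $n$ demands, which then arrive one at a time in uniformly random order.

An algorithm is $c$-competitive if $\E[\ALG]\le c\,\OPT$ on every input fixed in advance. The expectation is over the algorithm's coins and, in the last model, over the order.

We allow an algorithm to open any clusters at any time. This does not change the problem, since an opening can always be postponed until an uncovered demand needs that cluster. We place no restriction on running time.

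\smallskip\noindent{\bf Known Bounds.}
We use the following result without proof.

\begin{theorem}[\cite{FK}]\label{thm:FK}
In the original model, there is a deterministic algorithm that is $O(\log n)$-competitive in every metric space and does not need to know $n$. In the Euclidean plane, every deterministic algorithm for $n$ demands has ratio $\Omega(\log n)$.
\end{theorem}

\noindent{\bf Combining Algorithms.}
The next observation is standard.

\begin{proposition}\label{prop:min}
For any two deterministic algorithms, there is a deterministic algorithm whose cost on every input is at most twice the smaller of their costs.
\end{proposition}

\begin{proof}
Simulate both algorithms. After each demand or batch, open all clusters of the one that has paid less so far. The clusters copied from either algorithm cost what it had paid when it was last chosen, and this is at most the final cost of each of the two.
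\qed\end{proof}

\section{Online Sum-Radii Clustering and Cell Covering}\label{sec:game}

Our lower bounds for batches and for random order use the following game. A \emph{cell} of \emph{depth} $h\ge0$ is an interval $[i4^{-h},(i+1)4^{-h})\subseteq[0,1)$ with $i$ an integer. The cells form a $4$-ary tree with root $[0,1)$. We write $|\cdot|$ for length.

In each round of \emph{Cell Covering}, an adversary requests a finite set of cells. The player then buys cells, so that each requested cell is contained in a single bought cell. The player may also buy cells before the first round. We let $A$ denote the sum of the lengths of the purchases, and $S$ the union of all requests.

\begin{lemma}\label{lem:embed}
Let $D\ge0$ and $\Lambda=4^D$. One can assign to each cell $v$ of depth at most $D$ a set $X_v$ in the Euclidean plane, with $(D+1)\Lambda$ points in total, so that the following holds. Replace each round of requests of depth at most $D$ by the union of the corresponding sets $X_v$. Then $\OPT\le2\Lambda|S|$, and every deterministic batch algorithm yields a player with $\Lambda A\le8\,\ALG$.
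\end{lemma}

\begin{proof}
We associate with each $v$ an axis-parallel square $Q_v$ of side $\ell_v=\Lambda|v|$. The children of $v$ receive the four corner squares of $Q_v$ of side $\ell_v/4$. The set $X_v$ consists of $\ell_v$ points at unit spacing on the horizontal midline of $Q_v$. Each depth contributes $\Lambda$ points.

For each maximal requested cell $v$, one cluster of cost $1+\ell_v\le2\ell_v$ covers $Q_v$. Hence $\OPT\le2\Lambda|S|$.

The player simulates the algorithm. Suppose that the algorithm opens a cluster of radius $r$ that meets $X_w$ for at least two cells $w$. The player then buys the smallest cell $v$ containing all these cells. The cluster meets either two child squares of $Q_v$, or one child square and the midline of $Q_v$. In both cases $2r\ge\ell_v/4$, so $\Lambda|v|\le8r$.

At the end of the round, the player buys each requested cell $w$ that is not yet contained in a bought cell. For such a $w$, the open clusters that meet $X_w$ meet no other set $X_{w'}$. A cluster of radius $r$ contains at most $2r+1$ points of $X_w$, so these clusters cost at least $\ell_w/2$ in total. We charge the purchase to them. No cluster is charged twice, and the lemma follows.
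\qed\end{proof}

\section{Lower Bounds on the Competitive Ratio}\label{sec:lower}

We begin with a distribution on which every player pays $\Omega(\log T)$ times the expected length of $S$.

\begin{lemma}\label{lem:quilt}
For every $j\ge0$, there is a distribution $\mathcal D_j$ over request sequences with $2^j$ rounds and depth at most $D_j=2^j-1$, such that $\E|S|\le1/(1+3j/16)$ and every deterministic player has $\E[A]\ge1$. The first round is never empty.
\end{lemma}

\begin{proof}
The distribution $\mathcal D_0$ requests the root. A sequence from $\mathcal D_{j+1}$ has two halves. For the first half, we draw one sequence from $\mathcal D_j$ and play scaled copies of it simultaneously in the leftmost child of every cell of depth $D_j$. With probability $3/4$, the second half is an independent sequence from $\mathcal D_j$, played in the root. Otherwise, it consists of empty rounds. The depth is at most $2D_j+1=D_{j+1}$.

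Let $\mu_j=\E|S|$ under $\mathcal D_j$. The first half covers the same fraction of every cell of depth $D_j$, and this fraction has mean $\mu_j/4$. By independence,
\[
 \mu_{j+1}=\frac{\mu_j}4+\frac{3\mu_j}4\Bigl(1-\frac{\mu_j}4\Bigr)=\mu_j\Bigl(1-\frac{3\mu_j}{16}\Bigr).
\]
Thus $1/\mu_{j+1}\ge1/\mu_j+3/16$, and $\mu_0=1$ gives the bound on $\E|S|$.

Let $W_t(v)$ be the sum of the lengths of the requests that are contained in $v$ and are made in round $t$ or later. Let $\mathcal F_t$ consist of the coins tossed up to round $t$, where each coin is tossed at the start of the half that it governs. We claim that
\begin{equation}\label{eq:box}
 \E[W_1([0,1))]=1,\qquad \E[W_t(v)\mid\mathcal F_t]\le|v|\quad\text{for all $t$ and $v$.}
\end{equation}
Both statements hold for $j=0$, and the equality is preserved because $1/4+3/4=1$. Consider the inequality for $\mathcal D_{j+1}$. If $t$ lies in the second half, it follows directly from the induction hypothesis. So let $t$ lie in the first half. If $v$ has depth greater than $D_j$, then at most one scaled copy contributes to $W_t(v)$ and the second half does not, so the hypothesis applies again. If $v$ has depth at most $D_j$, the copies inside $v$ contribute at most $|v|/4$ in conditional expectation, and the second half contributes at most $3|v|/4$. This proves (\ref{eq:box}).

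We regard purchases made before the first round as made in round $1$. Every request is counted in $W_t(v)$ for some cell $v$ bought in some round $t$. Whether $v$ is bought in round $t$ is determined by $\mathcal F_t$. Therefore,
\[
 1\le\E\sum_{(t,v)\text{ bought}}W_t(v)\le\E\sum_{(t,v)\text{ bought}}|v|=\E[A],
\]
as required.
\qed\end{proof}

\begin{theorem}\label{thm:rand-lb}
Every randomized algorithm for $\OSRC$ with $T$ batches in the Euclidean plane has competitive ratio $\Omega(\log T)$.
\end{theorem}

\begin{proof}
Let $j=\lfloor\log T\rfloor$ and apply Lemma~\ref{lem:embed} to $\mathcal D_j$. For every outcome of the algorithm's coins, $\E[\ALG]\ge\Lambda/8$, whereas $\E[\OPT]\le2\Lambda/(1+3j/16)$. Hence the ratio is $\Omega(j)$ on some input in the support.
\qed\end{proof}

\subsection{A Lower Bound for Random Order}

The distribution $\mathcal D_j$ uses very few rounds compared with its number of points. We can therefore afford enough repetitions to make a random order respect the rounds.

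\begin{theorem}\label{thm:ro-lb}
In the random-order model, every randomized algorithm for $\OSRC$ in the Euclidean plane has competitive ratio $\Omega(\log\log n)$, even if it knows $n$.
\end{theorem}

\begin{proof}
Let $T=2^j$, $\Lambda=4^{T-1}$, $N=T\Lambda$ and $R=4TN^2$. We draw a sequence from $\mathcal D_j$ and turn it into $T$ batches by Lemma~\ref{lem:embed}. We write each batch as a list of exactly $N$ entries, repeating points as needed. For an empty batch, we repeat a point of the first batch.

The $i$-th entry of round $t$ receives $R^{T-t}$ \emph{tokens} labeled $(t,i)$, and each token is a demand located at that entry. The number $n_j$ of tokens is $2^{O(T^2)}$. Given $n$, we take the largest $j$ with $n_j\le n$, so that $j=\Omega(\log\log n)$, and we add $n-n_j$ tokens labeled $(1,1)$. The set of tokens does not depend on the sequence drawn. Only their locations do.

Call an order of the tokens \emph{good} if, for every $(t,i)$, some token labeled $(t,i)$ precedes all tokens of later rounds. There are at most $2NR^{T-t-1}$ tokens of rounds after $t$. So a random order fails this condition for $(t,i)$ with probability at most $2N/R$. It is good with probability at least $1-2TN^2/R=1/2$.

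Fix a good order and the algorithm's coins. We obtain a deterministic batch algorithm as follows. In round $t$, we continue feeding tokens to the given algorithm, and we halt just before the first token of a later round. The locations of these tokens are already known. Since the order is good, every point of batch $t$ has been covered when we halt. By Lemmas~\ref{lem:embed} and~\ref{lem:quilt}, the expected cost over $\mathcal D_j$ is at least $\Lambda/8$.

The order is independent of the sequence, so $\E[\ALG]\ge\Lambda/16$ overall. As $\E[\OPT]\le2\Lambda/(1+3j/16)$, the random-order ratio is $\Omega(j)$ on some multiset in the support.
\qed\end{proof}

The theorem remains true for distinct demands. It suffices to displace each token by its own sufficiently small vector, fixed in advance. Increasing every radius by $1$ compensates for the displacement, and at most doubles the cost of any solution.

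\subsection{A Stronger Lower Bound for Deterministic Batch Algorithms}

\begin{theorem}\label{thm:det-lb}
Every deterministic algorithm for $\OSRC$ with $T$ batches in the Euclidean plane has competitive ratio $\Omega(\log^2T)$.
\end{theorem}

A \emph{strategy} is an adaptive adversary for Cell Covering with a fixed number of rounds and a fixed bound on the depth of its requests, which we call its depth. If it stops early, its remaining rounds are empty. It is \emph{thrifty} if it never requests a cell contained in an earlier purchase. Let $\beta=2^{-18}$. An \emph{$(F,\delta)$-strategy} is a thrifty strategy that, against every player, ends with
\[
 |S|\le\delta\qquad\text{and}\qquad A\ge F|S|+\beta .
\]

We show how to increase $F$ by $\Omega(\sqrt F)$ while multiplying the number of rounds by a constant. A player who buys early keeps $S$ small, but pays the additive term many times (Lemma~\ref{lem:fill}). A player who buys late lets requests of different depths overlap, and pays twice for a part of $S$ (Lemma~\ref{lem:overlap}).

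\smallskip\noindent{\bf Layers.}
Let $\mathcal X$ be a thrifty strategy of depth $D$, and let $a\ge1$. A \emph{layer of $\mathcal X$ at depth $a$} has \emph{range} $[a,a+D]$ and is played as follows.

A cell $p$ of depth $a-1$ is \emph{skipped} if it is contained in a cell bought before the layer. In every other cell $p$ of depth $a-1$, we choose the child $q$ that contains the least total length of earlier purchases with depth in the range. We run scaled copies of $\mathcal X$ simultaneously in all chosen children.

The copy in $q$ is \emph{shown} all purchases inside $q$ whose depth lies in the range. Those made before the layer are shown before its first round. If a cell containing $p$ is bought during the layer, the copy is shown a purchase of $q$. In this way, each copy faces a legal player, and the layer is thrifty. We let $A_q$ be the total length shown to the copy in $q$.

We always play layers one after another, at decreasing depths and with disjoint ranges. A purchase is \emph{regular} if it is made during a layer whose range contains its depth. We let $\Gamma$ be the total length of the irregular purchases.

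\begin{lemma}\label{lem:account}
At the end of any layer, $A\ge\sum_qA_q+\Gamma/2$, where the sum is over the copies in all layers played so far. In each of these layers, the skipped cells have total length at most $\Gamma$.
\end{lemma}

\begin{proof}
A regular purchase is shown to at most one copy, because it is too deep for the later layers. So regular purchases contribute at most $A-\Gamma$ to the sum.

An irregular purchase $v$ can contribute in two ways. It can be shown as a purchase of chosen children in the layer during which it is made. These children have total length at most $|v|/4$. It can also be shown as an earlier purchase in the one later layer whose range contains its depth. By the choice of the children, each layer is shown at most a quarter of the total length of such purchases. Hence $\sum_qA_q\le A-\Gamma+\Gamma/4+\Gamma/4$.

A cell skipped in the layer at depth $a$ lies in an earlier purchase of depth less than $a$. Such a purchase is irregular, which gives the second claim.
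\qed\end{proof}

\begin{lemma}\label{lem:fill}
An $(F,\delta)$-strategy with $\tau$ rounds yields a thrifty strategy with $\tau/\beta$ rounds that always ends with $|S|\le\delta/2$ and $A\ge F|S|$. If it ends with $|S|<\delta/4$, then $A\ge F|S|+1/4$.
\end{lemma}

\begin{proof}
Let $D$ be the depth of the given strategy and $m=1/\beta$. For $i=1,\dots,m$, we play a layer of it at depth $(m-i)(D+1)+1$. We stop as soon as a layer ends with $|S|\ge\delta/4$.

A layer adds at most $\delta/4$ to $|S|$, so $|S|\le\delta/2$. Summing the guarantees of the copies and using Lemma~\ref{lem:account} gives $A\ge F|S|$. If $|S|<\delta/4$ at the end, then all $m$ layers were played. In each of them, the chosen children have total length at least $(1-\Gamma)/4$. Thus,
\[
 A\ge F|S|+m\beta\,\frac{1-\Gamma}4+\frac\Gamma2\ge F|S|+\frac14 ,
\]
as claimed.
\qed\end{proof}

\begin{lemma}\label{lem:overlap}
If $F\delta^2=1/4$, an $(F,\delta)$-strategy with $\tau$ rounds yields a thrifty strategy with $2\tau/\beta$ rounds that always ends with $|S|\le\delta/4$ and $A\ge F|S|+2\beta$.
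\end{lemma}

\begin{proof}
Let $\mathcal X$ be the strategy of Lemma~\ref{lem:fill}, and let $D$ be its depth. We play at most two layers of $\mathcal X$, at depths $D+2$ and $1$. Let $S_1$ and $S_2$ be the unions of their requests. Each has length at most $\delta/8$, so $|S|\le\delta/4$.

After the first layer, call a cell $p$ of depth $D+1$ \emph{poor} if $|S_1\cap p|<\delta|p|/16$. Let $Z$ be the union of the poor cells. If a poor cell $p$ was not skipped, Lemma~\ref{lem:fill} shows that its chosen child $q$ has $A_q\ge F|S_1\cap q|+|p|/16$. By Lemma~\ref{lem:account},
\[
 A\ge F|S_1|+\frac{|Z|-\Gamma}{16}+\frac\Gamma2\ge F|S_1|+\frac{|Z|+\Gamma}{16}.
\]
If $|Z|+\Gamma\ge32\beta$, we stop, and the claim holds.

Otherwise, we play the second layer. As $\Gamma<1$, the root has not been bought, so this layer has exactly one copy, in a cell $q$ of length $1/4$. Before its first round, we also show this copy some fictitious purchases. They are the maximal cells $v\subseteq q$ of depth at most $D+1$ with $|v\cap Z|>|v|/2$. Their total length is at most $2|Z|<64\beta$, and we do not include them in $A_q$.

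Since $\mathcal X$ is thrifty, each request $w$ of the second layer has at least half of its length outside $Z$. Also, $w$ is a union of cells of depth $D+1$. Hence $|S_1\cap w|\ge\delta|w|/32$. Summing over the maximal requests gives $|S_1\cap S_2|\ge\delta|S_2|/32$.

If $|S_2|<\delta/16$, the second copy gains the additive term $|q|/4$ of Lemma~\ref{lem:fill}. Lemma~\ref{lem:account} then gives
\[
 A\ge F|S_1|+F|S_2|+\tfrac1{16}-64\beta\ge F|S|+2\beta .
\]
If $|S_2|\ge\delta/16$, then $F|S_1\cap S_2|\ge F\delta^2/512=128\beta$, and
\[
 A\ge F|S_1|+F|S_2|-64\beta=F|S|+F|S_1\cap S_2|-64\beta\ge F|S|+2\beta .
\]
The claim holds in both cases.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:det-lb}]
Let $x_j=1+j\beta$, $F_j=x_j^2/4$ and $\delta_j=1/x_j$, so that $F_j\delta_j^2=1/4$. We show by induction that there is an $(F_j,\delta_j)$-strategy with $2^{19j}$ rounds.

For $j=0$, we request the root unless it has already been bought. Then $A\ge1\ge F_0|S|+\beta$. For the step, we apply Lemma~\ref{lem:overlap}, which multiplies the number of rounds by $2/\beta=2^{19}$. The resulting strategy has $|S|\le\delta_j/4\le\delta_{j+1}$. Since $F_{j+1}-F_j\le x_j\beta$, we have $(F_{j+1}-F_j)|S|\le\beta$. Hence $A\ge F_j|S|+2\beta\ge F_{j+1}|S|+\beta$.

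Now let $j=\lfloor(\log T)/19\rfloor$, and run this strategy against the player given by Lemma~\ref{lem:embed}. The algorithm is deterministic, so this produces a fixed input. On it,
$\ALG\ge\Lambda A/8>\Lambda F_j|S|/8\ge F_j\,\OPT/16$, and $F_j=\Omega(\log^2T)$.
\qed\end{proof}

\section{Asymptotically Optimal Algorithms for Batches}\label{sec:batch}

For a finite set $Y\subseteq M$, call a cluster \emph{$Y$-heavy} if the number of points of $Y$ in it is at least its cost. In particular, $C(y,0)$ is $Y$-heavy for every $y\in Y$. From now on, $|\cdot|$ denotes cardinality.

\begin{proposition}\label{prop:cover}
There is a family $\Cover(Y)$ of clusters, of total cost at most $3|Y|$, such that every $Y$-heavy cluster is contained in one of them.
\end{proposition}

\begin{proof}
If $C(z,r)$ is heavy, then so is $C(z,\lceil r\rceil)$. So it suffices to consider integer radii, which are less than $|Y|$. Repeatedly select a heavy cluster of largest integer radius among those that share no point of $Y$ with the clusters already selected. The selected clusters cost at most $|Y|$ in total. Every heavy cluster of integer radius meets a selected one of at least the same radius. Tripling the selected radii gives the family.
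\qed\end{proof}

\noindent{\bf The Algorithm.}
A \emph{block} is a set of rounds of the form $\{i2^h+1,\dots,(i+1)2^h\}$, with integers $i,h\ge0$. The algorithm $\BC$ has a parameter $p\in(0,1]$, and does the following in round $t$.
\begin{enumerate}
\item It starts with $Y_t=\emptyset$ and scans the demands of the batch that no open cluster covers. It adds each of them to $Y_t$, unless the demand lies in a cluster that is already $Y_t$-heavy.
\item It opens $\Cover(Y_t)$.
\item For each block $J$ of length at least $2$ that ends at $t$, it opens $\Cover(Y_J)$ independently with probability $p$, where $Y_J=\bigcup_{t'\in J}Y_{t'}$.
\end{enumerate}
After step 2, the whole batch is covered. By step 1, a cluster of cost $c$ contains at most $\lceil c\rceil\le2c$ points of $Y_t$.

\smallskip\noindent{\bf Competitive Analysis.}

\begin{theorem}\label{thm:batch}
Let $T\ge2$ and $L=\lceil\log T\rceil$. In every metric space, $\BC$ has ratio at most $3(1+pL)(L+1+1/p)$ on $T$ batches. For $p=1$, it is deterministic and $3(L+1)(L+2)$-competitive. For $p=1/L$, it is $(12L+6)$-competitive.
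\end{theorem}

\begin{proof}
The sets $Y_t$ are disjoint. Let $Y$ be their union. Each round lies in at most $L$ of the blocks considered in step 3, and the coin of a block $J$ is tossed after $Y_J$ is determined. Hence $\E[\ALG]\le3(1+pL)\,\E|Y|$. It remains to show that $\E|Y\cap C|\le(L+1+1/p)\,c$ for each cluster $C$ of cost $c$ in a fixed offline solution.

Assume that $Y\cap C\neq\emptyset$, and let $t^*$ be the last round with $Y_{t^*}\cap C\ne\emptyset$. Call a block $J$ \emph{full} if $C$ is $Y_J$-heavy, and let $N$ be the number of full blocks that end before $t^*$. If $Y\cap C=\emptyset$, let $N=0$.

Opening $\Cover(Y_J)$ for a full block $J$ covers all of $C$. So each of these $N$ blocks has length at least $2$, and its coin failed. Thus $N\ge h$ implies that the first $h$ coins tossed for full blocks all failed. Whether a block is full is known before its coin is tossed. Therefore $\Pr[N\ge h]\le(1-p)^h$, and $\E[N]\le1/p-1$.

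The rounds $1,\dots,t^*-1$ form a disjoint union of at most $L$ blocks. As long as some block of this partition is full, we replace it by its two halves. This ends with at most $L+N$ blocks, none of which is full. Round $t^*$ adds at most $2c$ points, so $|Y\cap C|\le(L+N+2)c$. Taking expectations completes the proof.
\qed\end{proof}

The deterministic version needs neither $n$ nor $T$. By Theorem~\ref{thm:FK} and Proposition~\ref{prop:min}, it yields a deterministic ratio of $O(\min\{\log n,\log^2T\})$.

The randomized version can also be run without knowing $T$. We restart it in phases $i=0,1,\dots$, where phase $i$ has $2^{2^i}$ batches and uses $p=2^{-i}$. Phase $i$ costs $O(2^i)\,\OPT$ in expectation, and the last phase has $2^i\le2\log T$. So the ratio remains $O(\log T)$.

\section{An Online Algorithm with Few Random Bits}\label{sec:bits}

We return to the original model. Let $K\ge1$ and $b\ge0$ be integers, and suppose that there are at most $2^K$ distinct demands. Repeated demands are already covered, and we ignore them. Let $G=b+1$, $s=2^b$ and $r_k=2^k$.

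\smallskip\noindent{\bf The Algorithm.}
$\SC$ is given a \emph{threshold vector} $\theta\in[G]^K$. It maintains initially empty sets $H_{k,i}$ of demands, for each \emph{level} $k\in[K]$ and each $i\in[G]$. When a demand $u$ arrives, its \emph{stage} at level $k$ is fixed once and for all as
\[
 \sigma_k(u)=\min\{i\in[G]: d(u,H_{k,i})>4r_k\},
\]
with $\sigma_k(u)=\infty$ if there is no such $i$. If some stage of $u$ is infinite, the algorithm does nothing. Otherwise, $u$ is \emph{counted}. The algorithm opens $C(u,0)$ and does the following for each $k\in[K]$.
\begin{enumerate}
\item Let $W$ be the set of counted demands $w$ so far, including $u$, with $d(u,w)\le2r_k$ and $\sigma_k(w)=\sigma_k(u)$.
\item If $|W|\ge r_k$, insert $u$ into $H_{k,\sigma_k(u)}$. The members of $W$ are the \emph{witnesses} of this insertion.
\item If $u$ was just inserted into $H_{k,\theta_k}$, open $C(u,10r_k)$, unless it is contained in an open cluster.
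\end{enumerate}
For every $z\in H_{k,\theta_k}$, the cluster $C(z,10r_k)$ is contained in an open cluster. A demand with $\sigma_k(u)=\infty$ lies within $4r_k$ of such a point $z$. So all demands are covered. The stages and the set $Y$ of counted demands do not depend on $\theta$.

\smallskip\noindent{\bf Competitive Analysis.}

\begin{theorem}\label{thm:bits}
There is a list of $2^b$ threshold vectors, depending only on $K$ and $b$, such that $\SC$ with a uniformly random vector from the list has ratio at most $110(b+1)(1+K/2^b)$ in every metric space. Thus, for known $n$, $b$ random bits give ratio $O((b+1)(1+2^{-b}\log n))$. Conversely, every algorithm with $b$ random bits has ratio $\Omega(1+2^{-b}\log n)$ in the Euclidean plane.
\end{theorem}

The proof has three parts. Lemma~\ref{lem:count} bounds the number of counted demands, Lemma~\ref{lem:charge} charges the algorithm's cost to them, and Lemma~\ref{lem:seeds} finds a list for which every charge is small on average.

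\begin{lemma}\label{lem:count}
$|Y|\le2G\cdot\OPT$.
\end{lemma}

\begin{proof}
Let $C$ be an offline cluster of cost $c$, and let $k\ge1$ satisfy $2^{k-1}\le c<2^k$. If $k>K$, then $|Y\cap C|\le2^K\le c$. Otherwise, fix $i\in[G]$ and consider the counted demands in $C$ whose stage at level $k$ is $i$. Since $C$ has diameter at most $2r_k$, the $r_k$-th of them is inserted into $H_{k,i}$. No later demand in $C$ has stage $i$ at level $k$. Hence $|Y\cap C|\le Gr_k\le2Gc$.
\qed\end{proof}

For $\sigma,\theta\in[G]^K$, let
\[
 \lambda(\sigma,\theta)=\bigl|\{k\in[K]:\sigma_k=\theta_k\text{ and }\sigma_\ell\le\theta_\ell\text{ for all }\ell>k\}\bigr| .
\]

\begin{lemma}\label{lem:charge}
The cost of $\SC$ is at most $\sum_{w\in Y}\bigl(1+11\lambda(\sigma(w),\theta)\bigr)$.
\end{lemma}

\begin{proof}
The clusters of radius $0$ cost $|Y|$. A cluster $C(u,10r_k)$ costs at most $11r_k$, and we pay for it by charging $11$ to each witness of the corresponding insertion.

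Two points of $H_{k,i}$ are more than $4r_k$ apart, so their witness sets are disjoint. Witnesses for different values of $i$ have different stages. Thus each demand is charged at most once per level.

Suppose that $w$ is charged for $C(u,10r_k)$. Then $\sigma_k(w)=\theta_k$. If $\sigma_\ell(w)>\theta_\ell$ for some $\ell>k$, then a point $z\in H_{\ell,\theta_\ell}$ with $d(w,z)\le4r_\ell$ existed before $w$ arrived. Every point of $C(u,10r_k)$ is within
$10r_k+2r_k+4r_\ell\le10r_\ell$
of $z$. So this cluster was contained in an open cluster and was not opened, a contradiction. Hence $w$ is charged at most $\lambda(\sigma(w),\theta)$ times.
\qed\end{proof}

\begin{lemma}\label{lem:seeds}
There are $\theta^1,\dots,\theta^s\in[G]^K$ such that $\sum_{j=1}^s\lambda(\sigma,\theta^j)\le5K+4s$ for all $\sigma\in[G]^K$.
\end{lemma}

\begin{proof}
We draw all entries independently, with $\Pr[\theta^j_k\le i]=2^{i-G}$ for $i\in[G]$. Given $\sigma$, we start with $U=[s]$. For $k=K,\dots,1$, we let
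\[
 P_k=\{j\in U:\theta^j_k=\sigma_k\},\qquad N_k=\{j\in U:\theta^j_k<\sigma_k\},
\]
and then remove $N_k$ from $U$. We have $\sum_j\lambda(\sigma,\theta^j)=\sum_k|P_k|$ and $\sum_k|N_k|\le s$. We call the sequence of pairs $(P_k,N_k)$ the \emph{trace} of $\sigma$. A pair $(P,N)$ has weight $(3/2)^{|P|}4^{-|N|}$, and the weight of a trace is the product of the weights of its pairs.

We bound the expected total weight of the \emph{distinct} traces. Condition on all entries at levels above $k$, and fix a partial trace that occurs on these levels. It determines $U$; let $m=|U|$. The pairs that can extend it at level $k$ are of three kinds.
\begin{itemize}
\item The empty pair $(\emptyset,\emptyset)$ contributes at most $1$, however many values of $\sigma_k$ produce it.
\item The pair produced by $\sigma_k=1$ has expected weight $(1+\frac1{2s})^m<2$, since $\Pr[\theta^j_k=1]=1/s$.
\item For $\sigma_k=i\ge2$, each $j\in U$ falls in $P_k$ with probability $p=2^{i-1-G}$, and in $N_k$ with the same probability. Counted only when it is nonempty, this pair has expected weight $(1-p/4)^m-(1-2p)^m$.
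\end{itemize}
The last expression equals $g(p/8)-g(p)$, where $g(p)=(1-2p)^m\in[0,1]$. As $p$ ranges over consecutive powers of $2$, these terms telescope to at most $3$. So the distinct extensions have expected total weight at most $6$.

By induction on the levels, the distinct traces have expected total weight at most $6^K$. Fix an outcome with total weight at most $6^K$. Then every $\sigma$ satisfies $(3/2)^{\sum_k|P_k|}\le6^K4^s$, and so $\sum_k|P_k|\le5K+4s$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:bits}]
With the list of Lemma~\ref{lem:seeds}, Lemmas~\ref{lem:count} and~\ref{lem:charge} bound the expected cost by $2G(45+55K/s)\,\OPT$. For $n$ demands, we take $K=\lceil\log n\rceil$.

For the converse, fix the $b$ bits of a $c$-competitive algorithm to zero. This outcome has probability $2^{-b}$, so the resulting deterministic algorithm is $2^bc$-competitive. By Theorem~\ref{thm:FK}, $2^bc=\Omega(\log n)$. Also, $c\ge1$.
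\qed\end{proof}

In particular, $\lceil\log\log n\rceil$ bits suffice for a ratio of $O(\log\log n)$, and $\log\log n-\log\log\log n-O(1)$ bits are necessary.

\section{An Asymptotically Optimal Deterministic Algorithm for Random Order}\label{sec:ro}

We now replace the random bits of $\SC$ by the order of the earlier demands. We fix an arbitrary linear order on the points of $M$.

\smallskip\noindent{\bf The Algorithm.}
Let $m_i=2^{2^{2^i}}$. The algorithm $\RC$ works in phases. Phase $0$ lasts as long as at most $m_0=4$ distinct points have appeared, and covers each of them by a cluster of radius $0$. A demand belongs to phase $i\ge1$ if the number of distinct points up to and including it lies in $(m_{i-1},m_i]$.

At the start of phase $i\ge1$, let $\pi$ be the sequence of all demands of the earlier phases. The algorithm computes the lexicographic rank of $\pi$ among the distinct rearrangements of $\pi$. It serves the phase by a fresh copy of $\SC$ with $b=2^i$ and $K=2^b$, so that $2^K=m_i$. The rank modulo $2^b$ selects the threshold vector from the list of Theorem~\ref{thm:bits}.

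\smallskip\noindent{\bf Competitive Analysis.}

\begin{theorem}\label{thm:ro-ub}
In every metric space, there is a deterministic algorithm for $\OSRC$ that is $O(\log n)$-competitive in the original model and $O(\log\log n)$-competitive in the random-order model. It does not need to know $n$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:FK} and Proposition~\ref{prop:min}, it suffices to prove the random-order bound for $\RC$. Fix the demand multiset. It determines which phases occur, and all of its distinct arrangements are equally likely. Phase $0$ costs at most $4\le4\,\OPT$.

Consider a phase $i\ge1$ that occurs, and condition on the entire sequence that follows $\pi$. This fixes the multiset of $\pi$. Rearranging $\pi$ changes neither the start nor the end of phase $i$. So the input of the phase is fixed, while $\pi$ is uniformly distributed over its $N$ distinct rearrangements.

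The sequence $\pi$ contains $m_{i-1}$ distinct points. As $2^{i-1}\ge i$, we have $N\ge m_{i-1}\ge2^{2^i}=2^b$. Each vector of the list is therefore selected with probability at most $\lceil N/2^b\rceil/N\le2\cdot2^{-b}$. Hence the expected cost of the phase is at most twice its expected cost under a uniform choice. By Theorem~\ref{thm:bits} with $K=2^b$, it is at most $440(2^i+1)\,\OPT$.

Phase $i$ occurs only if $n>m_{i-1}$, that is, only if $2^i<2\log\log n$. Summing over the phases gives $\E[\ALG]=O(\log\log n)\,\OPT$.
\qed\end{proof}

\section{Conclusions and Open Problems}

We have determined the competitive ratio of $\OSRC$ up to constant factors in two models. In random order, it is $\Theta(\log\log n)$ with or without randomization. With $T$ batches, it is $\Theta(\log^2T)$ for deterministic and $\Theta(\log T)$ for randomized algorithms. We have not tried to optimize the constants, and the one in Theorem~\ref{thm:det-lb} is very small.

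Our bounds for $b$ random bits differ by a factor of up to $O(b+1)$, and we do not know whether the true ratio is $\Theta(2^{-b}\log n+\log\log n)$. The list in Lemma~\ref{lem:seeds} can be found by exhaustive search, but an explicit construction would be preferable. Finally, our batch lower bounds use a number of demands that is at least exponential in $T$. The deterministic ratio as a joint function of $n$ and $T$ remains open.

\end{document}
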